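\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\K}{\mathbb{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\cond}{cond}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\begin{document}

\begin{frontmatter}

\title{Norm Growth in Factorizations into Two Normal Matrices\\ in Indefinite Inner Product Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that, in large and sufficiently indefinite spaces, the three normal factors in a theorem of Sui and Gondolo cannot be reduced to two without losing control of their norms. Let the inner product be given by a real or complex $n\times n$ selfadjoint involution of inertia $(p,q)$. Every matrix is a product of three normal matrices whose spectral norms multiply to its own norm. With two factors, the ratio of the product of the norms to the norm of the matrix is unbounded if $p,q\ge7$ and $n\ge600$. If $p=q$, then for every $\kappa>1$ and all large $n$ there are matrices of condition number below $\kappa$ for which this ratio is at least $\exp(c_\kappa n^{1/6})$, with $c_\kappa>0$, in every factorization. Normality always refers to the indefinite inner product.
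\end{abstract}

\end{frontmatter}

\section{Introduction}

Throughout, $\K$ is $\R$ or $\C$, $\delta=\dim_\R\K$, and $A^\dagger$ is the conjugate transpose of $A$. A nonsingular matrix $H=H^\dagger\in\K^{n\times n}$ gives the inner product $[x,y]_H=x^\dagger Hy$ and the adjoint
\begin{align}
A^{[H]}=H^{-1}A^\dagger H.
\end{align}
The matrix $A$ is $H$-selfadjoint, $H$-skewadjoint or $H$-unitary when $A^{[H]}$ equals $A$, $-A$ or $A^{-1}$, respectively. It is $H$-normal when $A^{[H]}A=AA^{[H]}$. The words unitary and orthogonal, without a prefix, have their Euclidean meaning. We write $\|A\|$ for the spectral norm and $\cond(A)=\|A\|\|A^{-1}\|$.

\begin{defn}(Normalized inner product)
A selfadjoint matrix $H$ is normalized if $H^2=I_n$ and its numbers $p$ and $q$ of positive and negative eigenvalues satisfy $p\ge q$.
\end{defn}

This normalization only ties the norm to the inner product. Indeed, $H$ and $-H$ have the same adjoints, and the change of basis $|H|^{-1/2}$ turns $H$ into an involution. Our results therefore hold for a general $H$ if operator norms are taken with respect to $x^\dagger|H|x$.

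\begin{defn}(Cost of a factorization)
For $F\in\K^{n\times n}$ let
\begin{align}
\nu_k(F)=\inf\{\|N_1\|\cdots\|N_k\| : F=N_1\cdots N_k,\ \text{each $N_i$ is $H$-normal}\},
\end{align}
with $\nu_k(F)=\infty$ if there is no such factorization.
\end{defn}

Clearly $\nu_k(F)\ge\|F\|$. By rescaling and compactness, $\nu_2(F)\le\mu^2$ holds exactly when $F$ is a product of two $H$-normal matrices of norm at most $\mu$. The matrices with this property form a closed set.

In a Euclidean space, the polar decomposition gives $\nu_2(F)=\|F\|$ for all $F$. In an indefinite space, a decomposition into an $H$-unitary and an $H$-selfadjoint factor may fail to exist. Criteria for its existence are given in~\cite{BMRRR,HMMT}.

Sui and Gondolo~\cite{SG} removed this failure by adding a third factor. They proved that every nonsingular $F$ has the form
\begin{align}
F=LXS,
\end{align}
where $L$ is $H$-unitary, $X$ is an $H$-normal involution whose negative eigenspace is neutral, and $S$ is $H$-selfadjoint with spectrum in the open right half-plane. Thus three $H$-normal factors suffice, and one may ask whether three is the right number.

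If only existence is required, then over $\R$ it is not. By a theorem of Frobenius, a real matrix is a product $S_1S_2$ of two real symmetric matrices (see~\cite{DU} for the history and for algorithms). It is then the product of the $H$-selfadjoint matrices $S_1H$ and $H^{-1}S_2$. This argument gives no bound on the factors.

In this paper we prove that the third factor is needed in order to bound the norms. Let $H$ be normalized. An elementary argument shows that
\begin{align}
\label{eq:three}
\nu_3(F)=\|F\|\quad\text{for all }F\in\K^{n\times n}.
\end{align}
For two factors, we first show that
\begin{align}
\label{eq:unbounded}
\sup_{F\text{ nonsingular}}\frac{\nu_2(F)}{\|F\|}=\infty\qquad\text{if } q\ge7\text{ and }n\ge600.
\end{align}
Our main result is that large growth occurs even for nearly unitary matrices. If $m$ is a positive integer with $q\ge1100\,m^3\sqrt n$, then for every $\kappa>1$ there is a nonempty open set of matrices $F$ with
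\begin{align}
\label{eq:main}
\|F\|<\sqrt\kappa,\qquad\|F^{-1}\|<\sqrt\kappa,\qquad \nu_2(F)>\frac{\kappa^{m/4}}{120\,m^3}.
\end{align}
For $p=q$ one can take $m$ of order $n^{1/6}$. Both lower bounds hold over $\R$ and over $\C$, and the two $H$-normal factors are arbitrary. We know of no earlier lower bounds of this kind. We do not claim that the exponent $1/6$ or the numerical thresholds are optimal, and we leave~\eqref{eq:unbounded} undecided for $1\le q\le6$.

The proof of~\eqref{eq:main} runs as follows. A generic matrix has at most an $O(n)$-dimensional set of factorizations into two $H$-normal matrices, while a special matrix $F_0$ can have many more $H$-unitary symmetries. If the factors are bounded near $F_0$, then some factorization of $F_0$ must respect most of these symmetries. We choose $F_0$ so that this produces a continuous approximate factorization of all the matrices in $SU(2)$, which is topologically impossible. The general idea of turning a topological obstruction into an estimate for large matrices is familiar from the theory of almost commuting matrices~\cite{EL}.

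Section~\ref{sec:three} proves~\eqref{eq:three}. Section~\ref{sec:dim} bounds the dimension of the set of factorizations, and Section~\ref{sec:fixed} deduces~\eqref{eq:unbounded}. Section~\ref{sec:sym} treats symmetries and Section~\ref{sec:top} the topological obstruction. Section~\ref{sec:main} combines them to prove~\eqref{eq:main}; it does not use Section~\ref{sec:fixed}.

\section{$F=LRS$ factorization}
\label{sec:three}

\begin{thm}
\label{thm:three}
Let $H\in\K^{n\times n}$ be normalized. Every $F\in\K^{n\times n}$ can be written as $F=LRS$, where $L$ is unitary and $H$-unitary, $R$ is unitary and $H$-selfadjoint, and $S$ is $H$-selfadjoint with $\|S\|=\|F\|$. In particular, $\nu_3(F)=\|F\|$.
\end{thm}

\begin{proof}
After a unitary change of basis, $H=I_p\oplus-I_q$. Let $F=UP$ be a Euclidean polar decomposition. The CS decomposition~\cite{PW} of the unitary matrix $UH$ is
\begin{align}
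UH=U_1R_0U_2,\qquad R_0=I_{p-q}\oplus\begin{pmatrix}C&-D\\D&C\end{pmatrix},
\end{align}
where $U_1,U_2$ are unitary and commute with $H$, and $C,D$ are real diagonal with $C^2+D^2=I_q$. The matrix $HR_0$ is real symmetric. Hence $L=U_1U_2$, $R=U_2^\dagger R_0U_2$ and $S=HP$ have the stated properties.
\end{proof}

\section{Dimension of the set of factorizations}
\label{sec:dim}

We use the following standard facts about semialgebraic sets and maps~\cite{BCR,vdD}. Dimensions of such sets are always real dimensions.
\begin{enumerate}
\item[(S1)] Images and closures do not increase dimension. If all fibers of a map have dimension at most $k$, then the dimension of the source exceeds that of the image by at most $k$. The points whose fiber has dimension at least $k$ form a semialgebraic set of dimension at most $\dim(\text{source})-k$.
\item[(S2)] A semialgebraic family of nonempty sets has a semialgebraic selection.
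\item[(S3)] A semialgebraic map on an open set is $C^1$ on an open subset of full measure.
\item[(S4)] For a semialgebraic family of real functions on intervals there is an integer $k$ such that each function, after the removal of at most $k$ points, is monotone on every remaining interval.
\end{enumerate}
A property holds for generic $F$ if it holds outside a semialgebraic subset of $\K^{n\times n}$ of dimension less than $\delta n^2$. Let
\begin{align}
\cZ(F)=\{(A,B): A\text{ and }B\text{ are $H$-normal},\ AB=F\}.
\end{align}

\begin{lem}
\label{lem:dim}
Let $H\in\K^{n\times n}$ be normalized. Then $\dim\cZ(F)\le\delta n$ for generic $F$.
\end{lem}

\begin{proof}
The $H$-skewadjoint matrices form the Lie algebra of the $H$-unitary group. Its dimension is $u=n^2$ for $\K=\C$ and $u=n(n-1)/2$ for $\K=\R$. A matrix is $H$-normal exactly when its $H$-selfadjoint part $S$ commutes with its $H$-skewadjoint part $K$.

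Let $\Sigma_j$ be the set of $H$-selfadjoint $S$ for which the map $K\mapsto KS-SK$ on this Lie algebra has rank $j$. Each $H$-unitary similarity class in $\Sigma_j$ has dimension $j$. By the canonical form of $(S,H)$ (Thms.~5.1.1 and~6.1.5 in~\cite{GLR}), such a class is determined by a Jordan form and a list of signs. So only finitely many classes share a characteristic polynomial. This polynomial is real and monic, and hence $\dim\Sigma_j\le j+n$.

For $S\in\Sigma_j$, the matrices $K$ commuting with $S$ form a space of dimension $u-j$. Thus the $H$-normal matrices form a set of dimension at most $u+n$. Pairs of them form a set of dimension at most $2(u+n)=\delta n^2+\delta n$. Now apply (S1) to $(A,B)\mapsto AB$.
\end{proof}

\section{Unbounded factors in a fixed space}
\label{sec:fixed}

In order to take limits of unbounded factors, we replace a matrix $A$ by its graph $\{(x,Ax)\}$. This is a point of the compact Grassmannian of $n$-dimensional subspaces of $\K^n\oplus\K^n$.

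\begin{defn}(Spread subspace)
An $n$-dimensional subspace $\Gamma$ of $\K^n\oplus\K^n$ is spread if, for every nonzero $(\alpha,\beta)\in\K^2$, the space $\Gamma(\alpha,\beta)=\{v:(\alpha v,\beta v)\in\Gamma\}$ has dimension at most $3n/4$ over $\K$.
\end{defn}

Let $s_1\ge\dots\ge s_n$ denote singular values, and let $h=\lceil n/2\rceil$.

\begin{lem}
\label{lem:spread}
Let $H\in\K^{n\times n}$ be normalized, with $n\ge4$. Suppose that $F$ and $F^{[H]}F-FF^{[H]}$ are nonsingular. If $(A_i,B_i)\in\cZ(F)$ and $s_h(A_i)=1$, then every limit point of the graphs of the $A_i$, or of the $B_i$, is spread.
\end{lem}

\begin{proof}
Since $B_i=A_i^{-1}F$, we have $\|F^{-1}\|^{-1}\le s_{n+1-h}(B_i)\le\|F\|$. Let $N_i$ be a subsequence of either sequence of factors whose graphs tend to $\Gamma$. Suppose that $E=\Gamma(\alpha,\beta)$ has dimension $e>3n/4$. Orthogonal projection onto the graphs gives linear maps $x_i:E\to\K^n$ with $x_i(v)\to\alpha v$ and $N_ix_i(v)\to\beta v$.

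If $\beta=0$, then $s_{n+1-e}(N_i)\to0$. If $\alpha=0$, then $s_e(N_i)\to\infty$. Both are impossible, because $h$ and $n+1-h$ lie between $n+1-e$ and $e$.

So $\lambda=\beta/\alpha$ is finite and nonzero. Let $N_i'$ equal $N_i$ on $x_i(E)$ and $\lambda I$ on its orthogonal complement. Then $N_i'\to\lambda I$ and $\rank(N_i^{-1}-N_i'^{-1})\le n-e$. The other factor $P_i$, which is $N_i^{-1}F$ or $FN_i^{-1}$, therefore differs by rank at most $n-e$ from a matrix $P_i'$ that tends to $F/\lambda$. As $P_i$ is $H$-normal,
\begin{align}
\rank\big(P_i'^{[H]}P_i'-P_i'P_i'^{[H]}\big)\le4(n-e)<n.
\end{align}
In the limit, $F^{[H]}F-FF^{[H]}$ is singular, a contradiction.
\end{proof}

\begin{lem}
\label{lem:count}
Let $\mathcal G$ be a semialgebraic set of spread subspaces with $\dim\mathcal G\le\delta n$. Consider the matrices $V\in\K^{n\times7}$ of rank $7$ whose column space $\cM$ satisfies
\begin{align}
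\label{eq:meet}
\dim_\K\big(\Gamma\cap(\cM\oplus\cM)\big)\ge7
\end{align}
for some $\Gamma\in\mathcal G$. They form a set of dimension at most $\delta(27n/4+50)$.
\end{lem}

\begin{proof}
Put $\Gamma'=\Gamma\cap(\cM\oplus\cM)$. Suppose first that $\Gamma'$ contains two pairs whose four components are independent. Then $V$ is determined by $\Gamma$, two elements of $\Gamma$, three more vectors of $\K^n$, and a $7\times7$ change of basis. This gives dimension at most $\delta(6n+49)$.

Otherwise, let $\cU$ be the span of the components of a pair in $\Gamma'$ with independent components, or $\cU=\{0\}$ if there is no such pair. Modulo $\cU$, the pairs in $\Gamma'$ form a space of two-column matrices of rank at most one. This space has dimension at least $7-4=3$. A linear space of matrices of rank at most one has a common column direction or a common row direction. The first alternative would give dimension at most two, so there is a common row direction $(\alpha,\beta)$.

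Thus $(x,y)\mapsto\beta x-\alpha y$ maps $\Gamma'$ into $\cU$. Its kernel has dimension at least five, so $\cM$ contains five independent vectors of $\Gamma(\alpha,\beta)$. Now $V$ is determined by $\Gamma$, the ratio $\alpha:\beta$, these five vectors, two more vectors, and a change of basis. This gives dimension at most $\delta(n+1+15n/4+2n+49)$.
\end{proof}

\begin{thm}
\label{thm:fixed}
Let $H\in\K^{n\times n}$ be normalized, with $q\ge7$ and $n\ge600$. There are nonsingular matrices $F_t$, all $H$-unitarily similar, and constants $c,C>0$ such that
\begin{align}
\|F_t\|\le Ct\quad\text{and}\quad\nu_2(F_t)\ge ct^2
\end{align}
for all large $t$.
\end{thm}

\begin{proof}
Let $\cM$ be a neutral subspace, that is, one on which $[\cdot,\cdot]_H$ vanishes. It gives an orthogonal decomposition $\K^n=\cM\oplus\cM'\oplus H\cM$, with $H\cM'=\cM'$. Consider the equations
\begin{align}
\label{eq:V}
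V^\dagger HV=0,\qquad V^\dagger HFV=0,\qquad V\in\K^{n\times7}.
\end{align}
Since $q\ge7$, there is a neutral subspace of dimension seven. Let the columns of $V_0$ be an orthonormal basis of it, and let $V_1$ have seven independent columns in the corresponding $\cM'$. For $F=V_1V_0^\dagger$, the matrix $V_0$ solves~\eqref{eq:V}, and the derivative of the equations with respect to $V$ is
\begin{align}
Z\mapsto(Z^\dagger HV_0+V_0^\dagger HZ,\ Z^\dagger HV_1).
\end{align}
It maps onto the pairs consisting of a selfadjoint and an arbitrary $7\times7$ matrix. By the implicit function theorem, for every $F$ near $V_1V_0^\dagger$ the solutions of~\eqref{eq:V} of rank seven form a set of dimension at least $\delta(7n-98)$.

Fix such an $F$ for which $\dim\cZ(F)\le\delta n$ and both $F$ and $F^{[H]}F-FF^{[H]}$ are nonsingular. These conditions are generic. For the last one, note that it holds for a weighted shift with distinct positive weights, in a basis where $H$ is diagonal.

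Let $\mathcal G$ consist of the spread subspaces in the closure of the set of graphs of all factors occurring in $\cZ(F)$. Then $\dim\mathcal G\le\delta n$ by (S1). For $n\ge600$ we have $7n-98>27n/4+50$. By Lemma~\ref{lem:count}, some solution of~\eqref{eq:V} of rank seven has a column space $\cM$ for which~\eqref{eq:meet} fails for all $\Gamma\in\mathcal G$.

For $t\ge1$ let $L_t$ act as $t^{-1}$, $1$, $t$ on $\cM$, $\cM'$, $H\cM$, respectively. It is $H$-unitary. Put $F_t=L_tFL_t^{-1}$. The only block multiplied by $t^2$ is the one from $\cM$ to $H\cM$, and it vanishes by~\eqref{eq:V}. Hence $\|F_t\|=O(t)$.

Suppose that $\nu_2(F_t)=o(t^2)$ along a sequence $t\to\infty$. Then there are $(A_t,B_t)\in\cZ(F)$, scaled so that $s_h(A_t)=1$, with
\begin{align}
\|L_tA_tL_t^{-1}\|\,\|L_tB_tL_t^{-1}\|=o(t^2).
\end{align}
Along a subsequence, one of the two factors, say $N_t$, satisfies $\|L_tN_tL_t^{-1}\|=o(t)$, and its graphs converge to some $\Gamma$. By Lemma~\ref{lem:spread}, $\Gamma\in\mathcal G$. For unit vectors $x\in\cM$,
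\begin{align}
\operatorname{dist}(N_tx,\cM)\le\|L_tN_tx\|\le t^{-1}\|L_tN_tL_t^{-1}\|\to0.
\end{align}
So any limit of the seven-dimensional spaces $\{(x,N_tx):x\in\cM\}$ lies in $\Gamma\cap(\cM\oplus\cM)$. This contradicts the choice of $\cM$.
\end{proof}

\section{Factors that respect symmetries}
\label{sec:sym}

In this section we show that a bound on $\nu_2$ near a very symmetric matrix forces a symmetric factorization, with no loss in the norms.

\subsection{Commutation with most symmetries}

\begin{lem}
\label{lem:flat}
Let $H\in\K^{n\times n}$ be normalized. Let $\mathcal K$ be a real linear space of $H$-skewadjoint matrices that commute with $F_0$, such that $KK'=0$ for all $K,K'\in\mathcal K$. Suppose that $\nu_2\le\mu^2$ on an open ball around $F_0$. Then there is $(A,B)\in\cZ(F_0)$ with $\|A\|,\|B\|\le\mu$ such that the elements of $\mathcal K$ commuting with both $A$ and $B$ form a subspace of real codimension at most $\delta n$.
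\end{lem}

\begin{proof}
By (S2), there is a semialgebraic map $\phi$ on the ball such that $\phi(F)\in\cZ(F)$ and both components of $\phi(F)$ have norm at most $\mu$. For $K\in\mathcal K$, the matrix $I+K$ is $H$-unitary with inverse $I-K$, and it commutes with $F_0$. Identify $\mathcal K$ with $\R^N$.

Given $T>0$, Lemma~\ref{lem:dim} provides an $F$ with $\dim\cZ(F)\le\delta n$ that is so close to $F_0$ that, for all $K\in(-T,T)^N$, the matrix $(I+K)F(I-K)$ lies in the ball and within $1/T$ of $F_0$. On this cube define
\begin{align}
\sigma(K)=\phi\big((I+K)F(I-K)\big),\qquad\tau(K)=(I-K)\sigma(K)(I+K),
\end{align}
where products with a pair are taken componentwise.

The real coordinates of $\sigma$ are bounded by $\mu$. Their restrictions to segments parallel to the axes belong to one semialgebraic family, with $F$ and $T$ among the parameters. By (S4), the integrals of their absolute derivatives over these segments are bounded independently of $F$ and $T$. By (S3) and Fubini's theorem, the mean of $\|D\sigma\|$ over the cube is $O(1/T)$. Hence there is a point $K_T$ near which $\sigma$ is $C^1$ and at which $\|D\sigma\|=O(1/T)$.

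The map $\tau$ takes values in $\cZ(F)$, so its derivative at $K_T$ has rank at most $\delta n$. Since $I+K_T+K=(I+K)(I+K_T)$, this derivative is, up to conjugation of its values by $I+K_T$, the map
\begin{align}
\label{eq:der}
K\mapsto D\sigma(K_T)[K]+\sigma(K_T)K-K\sigma(K_T).
\end{align}
Let $T\to\infty$ along a sequence for which the bounded pairs $\sigma(K_T)$ converge to some $(A,B)$. Then $(A,B)\in\cZ(F_0)$ and $\|A\|,\|B\|\le\mu$. The maps~\eqref{eq:der} converge to $K\mapsto(AK-KA,BK-KB)$, which therefore has rank at most $\delta n$.
\end{proof}

\subsection{Large spaces of intertwining matrices}

Let $\mathcal S^\pm=\{Y\in\K^{\ell\times\ell}:Y^\dagger=\pm Y\}$. Each of these spaces has real dimension at least $\delta\ell(\ell-1)/2$. We call a real subspace of $\mathcal S^\pm$ large if its codimension is at most $\delta\ell^2/16$.

\begin{lem}
\label{lem:large}
Let $\ell\ge5$ and $P,Q\in\K^{\ell\times\ell}$.
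\\\indent(a) If $P,Q$ have rank less than $\ell/6$, $\gamma\in\K$, and $PY-YQ=\gamma Y$ on a large subspace of $\mathcal S^\pm$, then $\gamma=0$.
\\\indent(b) If $PY=YQ$ on a large subspace of $\mathcal S^-$, then there is a unique $\alpha\in\K$ such that $P-\alpha I$ and $Q-\alpha I$ have rank less than $\ell/6$.
\end{lem}

\begin{proof}
(a) The space $E=\ker P^\dagger\cap\ker Q$ has dimension $e>2\ell/3$. If $\gamma\ne0$, every $Y$ in the subspace satisfies $\xi^\dagger Y\eta=0$ for $\xi,\eta\in E$. This imposes at least $\delta e(e-1)/2>\delta\ell^2/16$ independent real conditions, which is too many.

(b) Take $t$ maximal such that there are independent vectors of the form $\eta_1,Q\eta_1,\dots,\eta_t,Q\eta_t$. Let $\cU$ be their span and $\cU'$ a complement. Let $\cY_0$ consist of the $Y\in\mathcal S^-$ with $Y\eta_i=0$ for all $i$ and $\xi^\dagger Y\xi'=0$ for all $\xi,\xi'\in\cU'$. If $Y\in\cY_0$ and $PY=YQ$, then also $YQ\eta_i=0$, and so $Y=0$. Counting the free entries of the form $\xi^\dagger Y\xi'$ in a basis adapted to $\cU\oplus\cU'$, we get
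\begin{align}
t(\ell-2t)+\frac{t(t-1)}2\le\frac{\dim_\R\cY_0}{\delta}\le\frac{\ell^2}{16}.
\end{align}
The left side is concave in $t$ and exceeds $\ell^2/16$ at $t=\ell/12$ and at $t=\ell/2$. Since $t\le\ell/2$, it follows that $t<\ell/12$.

By maximality, each $\eta\notin\cU$ satisfies $Q\eta\equiv\alpha(\eta)\eta$ modulo $\cU$ for a scalar $\alpha(\eta)$. If $\eta,\eta'$ are independent modulo $\cU$, applying this to $\eta+\eta'$ gives $\alpha(\eta)=\alpha(\eta')$. As $\ell-2t\ge2$, the scalar is a constant $\alpha$. Thus $Q-\alpha I$ maps into $\cU$, and its rank is less than $\ell/6$.

Taking adjoints gives $Q^\dagger Y=YP^\dagger$, so likewise $\rank(P-\alpha'I)<\ell/6$ for some $\alpha'$. Now $(P-\alpha'I)Y-Y(Q-\alpha I)=(\alpha-\alpha')Y$, and (a) gives $\alpha=\alpha'$. Uniqueness holds because a nonzero scalar matrix has rank $\ell$.
\end{proof}

\subsection{Commutation with all symmetries}

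In the next theorem $H_0$ need not be normalized.

\begin{thm}
\label{thm:transfer}
Let $H\in\K^{n\times n}$ be normalized, let $\ell=\lceil4\sqrt n\,\rceil$, and let $d\ge1$ satisfy $d\ell\le q$. Let $H_0\in\K^{d\times d}$ be nonsingular and selfadjoint, and let $G\in\K^{d\times d}$. There is a matrix $F_0$, unitarily similar to
\begin{align}
\label{eq:F0}
(G\otimes I_\ell)\oplus\big((G^{[H_0]})^\dagger\otimes I_\ell\big)\oplus I_{n-2d\ell},
\end{align}
with the following property. If $\nu_2\le\mu^2$ near $F_0$, then $G=ab$, where $a$ and $b$ are $H_0$-normal, have norm at most $\mu$, and commute with every matrix that commutes with both $G$ and $G^{[H_0]}$.
\end{thm}

\begin{proof}
Choose an orthonormal basis in which $H=\left(\begin{smallmatrix}0&I_{d\ell}\\I_{d\ell}&0\end{smallmatrix}\right)\oplus H_1$, and define $F_0$ by~\eqref{eq:F0} in this basis. Then change the basis by $I\oplus(H_0\otimes I_\ell)\oplus I$. Since $(G^{[H_0]})^\dagger=H_0GH_0^{-1}$, we now have
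\begin{align}
H=\begin{pmatrix}0&H_0\otimes I\\H_0\otimes I&0\end{pmatrix}\oplus H_1,\qquad F_0=(G\otimes I)\oplus(G\otimes I)\oplus I.
\end{align}
Write $T_{ij}$, $1\le i,j\le3$, for the blocks of a matrix $T$. The change of basis leaves $T_{11}$ unchanged, so $\|T_{11}\|$ is at most the original norm of $T$. Moreover,
\begin{align}
\label{eq:adj}
(T^{[H]})_{11}=(H_0^{-1}\otimes I)\,T_{22}^\dagger\,(H_0\otimes I).
\end{align}

Let $C$ commute with $G$, let $C^{[H_0]}=\pm C$, and let $Y\in\mathcal S^\mp$. Denote by $K(C,Y)$ the matrix whose only nonzero block is $K_{12}=C\otimes Y$. These matrices are $H$-skewadjoint, commute with $F_0$, and have zero pairwise products. Apply Lemma~\ref{lem:flat}, in the original basis, to their real span. It gives $(A,B)\in\cZ(F_0)$ with $\|A_{11}\|,\|B_{11}\|\le\mu$. Since $n\le\ell^2/16$, for each such $C$ the space
\begin{align}
\cY_C=\{Y\in\mathcal S^\mp:K(C,Y)\text{ commutes with }A\text{ and }B\}
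\end{align}
is large.

The pairs $(P,Q)$ with $PY=YQ$ for all $Y\in\cY_I$ form an algebra $\mathcal P$ under componentwise operations. Let $\chi(P,Q)$ be the scalar in Lemma~\ref{lem:large}(b). It is an eigenvalue of $P$. If $\rank(P_i-\alpha_iI)<\ell/6$ for $i=1,2$, then $P_1+P_2-(\alpha_1+\alpha_2)I$ and $P_1P_2-\alpha_1\alpha_2I$ have rank less than $\ell/3$. As $\ell/3+\ell/6<\ell$, the map $\chi$ is an algebra homomorphism. Also $(Q^\dagger,P^\dagger)\in\mathcal P$ with $\chi(Q^\dagger,P^\dagger)=\overline{\chi(P,Q)}$, and $\chi(P,0)=0$ whenever $(P,0)\in\mathcal P$.

Let $\mathcal A$ be the algebra of matrices that commute with $K(I,Y)$ for all $Y\in\cY_I$. It contains $A$ and $B$ and is closed under $H$-adjoints. For $T\in\mathcal A$ and $Y\in\cY_I$,
\begin{align}
\label{eq:blocks}
T_{11}(I\otimes Y)=(I\otimes Y)T_{22},\qquad T_{21}(I\otimes Y)=0,\qquad T_{31}(I\otimes Y)=0.
\end{align}
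View $T_{11}$ and $T_{22}$ as $d\times d$ arrays of $\ell\times\ell$ cells. By~\eqref{eq:blocks}, corresponding cells form a pair in $\mathcal P$. Applying $\chi$ to these pairs defines $\pi(T)\in\K^{d\times d}$.

For $T,T'\in\mathcal A$, the difference $(TT')_{11}-T_{11}T'_{11}=T_{12}T'_{21}+T_{13}T'_{31}$ is annihilated on the right by $I\otimes Y$. Each of its cells $P$ thus has $(P,0)\in\mathcal P$ and contributes zero to $\chi$. Hence $\pi(TT')=\pi(T)\pi(T')$. By~\eqref{eq:adj}, $\pi(T^{[H]})=\pi(T)^{[H_0]}$. For unit vectors $u,v\in\K^d$, the number $u^\dagger\pi(T)v$ is an eigenvalue of $(u\otimes I)^\dagger T_{11}(v\otimes I)$, so $\|\pi(T)\|\le\|T_{11}\|$. Therefore $a=\pi(A)$ and $b=\pi(B)$ are $H_0$-normal, have norm at most $\mu$, and satisfy $ab=\pi(F_0)=G$.

It remains to prove the commutation property. The matrices commuting with $G$ and $G^{[H_0]}$ are closed under $H_0$-adjoints, so it suffices to treat $C$ with $C^{[H_0]}=\pm C$. Put $R_j=A_{jj}-a\otimes I$ for $j=1,2$. Corresponding cells of $R_1$ and $R_2$ form pairs in $\ker\chi$. So every linear combination of the cells of $R_1$, or of those of $R_2$, has rank less than $\ell/6$. For $Y\in\cY_C$, the equation $A_{11}(C\otimes Y)=(C\otimes Y)A_{22}$ reads
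\begin{align}
R_1(C\otimes I)(I\otimes Y)-(I\otimes Y)(C\otimes I)R_2=(Ca-aC)\otimes Y.
\end{align}
Lemma~\ref{lem:large}(a), applied to each cell, gives $Ca=aC$. The same argument applies to $b$.
\end{proof}

\section{A topological obstruction}
\label{sec:top}

We recall that the homotopy classes of maps $S^{2n-1}\to GL_n(\C)$ form the group $\pi_{2n-1}(U(n))\cong\mathbb Z$ under pointwise multiplication, and that $\pi_{2n-1}(U(k))$ is finite for $k<n$ (see~\cite{MT}). For $n=2$, the inclusion $S^3=SU(2)\subset GL_2(\C)$ is a generator.

\begin{lem}
\label{lem:top}
Let $H\in\C^{n\times n}$ be normalized, with $q\ge1$. Let $a:S^{2n-1}\to GL_n(\C)$ be continuous, and suppose that at every point
\begin{align}
\|a^{-1}\|^2\,\|a^{[H]}a-aa^{[H]}\|<1.
\end{align}
Then $a$ is null-homotopic.
\end{lem}

\begin{proof}
Put $W=(a^{[H]})^{-1}a=H(a^\dagger)^{-1}Ha$. The maps $(a^\dagger)^{-1}$ and $a$ have the same Euclidean unitary polar factor, so they are homotopic. Since $GL_n(\C)$ is connected, the class of $W$ is twice the class of $a$.

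A direct calculation gives
\begin{align}
(W^{[H]}W)^{-1}=I+a^{-1}\big(a^{[H]}a-aa^{[H]}\big)(a^{[H]})^{-1}.
\end{align}
The $H$-adjoint preserves norms, so the last term has norm less than one. Thus $W^{[H]}W$ has its spectrum in the open right half-plane. Its principal real powers are continuous and $H$-selfadjoint. Hence $W(W^{[H]}W)^{-t/2}$, $0\le t\le1$, deforms $W$ into the $H$-unitary factor of its generalized polar decomposition~\cite{HMMT}.

The $H$-unitary group is homotopy equivalent to $U(p)\times U(q)$, and $p,q<n$. So the class of $W$ has finite order in $\mathbb Z$. It is therefore zero, and so is the class of $a$.
\end{proof}

Only the case $n=2$ is needed below. The general case has the following consequence, which contrasts with the continuity of the Euclidean polar decomposition.

\begin{cor}
Let $H\in\C^{n\times n}$ be normalized, with $q\ge1$. For no $k$ are there continuous maps $N_1,\dots,N_k$ from $GL_n(\C)$ to the $H$-normal matrices such that $F=N_1(F)\cdots N_k(F)$ for all $F$.
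\end{cor}

\begin{proof}
By Lemma~\ref{lem:top}, every map $S^{2n-1}\to GL_n(\C)$ would be a product of null-homotopic maps.
\end{proof}

\section{$F=AB$ factorizations of well-conditioned matrices}
\label{sec:main}

Identify $S^3\subset\R^4$ with $SU(2)$. A point $x$ is then a unitary $2\times2$ matrix whose entries are linear in the real coordinates. Let $\Pi_k$ be the space of complex polynomials of degree at most $k$ in these coordinates, restricted to $S^3$. Its dimension is $D_k=\sum_{j=0}^k(j+1)^2$, so $D_{2m}\le14m^3$ and $D_{4m}\le55m^3$ for $m\ge1$. In this section $|\cdot|$ is the Frobenius norm.

The following lemma combines Tchakaloff's cubature theorem with a standard Nikolskii inequality.

\begin{lem}
\label{lem:cub}
Let $m\ge1$. There are a set $\cX\subset S^3$ of at most $55m^3$ points and positive weights $w_x$ with sum one such that every matrix function $f$ with entries in $\Pi_{2m}$ satisfies
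\begin{align}
\max_{S^3}|f|\le\sqrt{D_{2m}}\,\|f\|_\cX,\qquad\text{where }\|f\|_\cX^2=\sum_{x\in\cX}w_x|f(x)|^2.
\end{align}
\end{lem}

\begin{proof}
On the real polynomials in $\Pi_{4m}$, the mean over $S^3$ lies in the convex hull of the point evaluations. These lie in an affine space of dimension $D_{4m}-1$. By Carath\'eodory's theorem, at most $D_{4m}$ evaluations suffice. With these points and weights, $\|f\|_\cX^2$ equals the mean of $|f|^2$ over $S^3$.

For an orthonormal basis $\varphi_j$ of $\Pi_{2m}$, the sum $\sum_j|\varphi_j(x)|^2$ is rotation invariant and hence equals $D_{2m}$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{thm}
\label{thm:main}
Let $H\in\K^{n\times n}$ be normalized, and let $m$ be a positive integer with $q\ge1100\,m^3\sqrt n$. For every $\kappa>1$, the nonsingular matrices $F\in\K^{n\times n}$ with
\begin{align}
\|F\|<\sqrt\kappa,\qquad\|F^{-1}\|<\sqrt\kappa,\qquad\nu_2(F)>\frac{\kappa^{m/4}}{120\,m^3}
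\end{align}
form a nonempty open set.
\end{thm}

\begin{proof}
The set is open because the sublevel sets of $\nu_2$ are closed. Suppose that it is empty. Put $\mu^2=\kappa^{m/4}/(120m^3)$ and $r=\sqrt{2D_{2m}}\,\mu$. Then $4r^2\le112m^3\mu^2<\kappa^{m/4}$, so we can choose $\rho$ with
\begin{align}
\label{eq:rho}
1<\rho<\sqrt\kappa,\qquad16r^4<\rho^m.
\end{align}

We first construct $G$ and $H_0$. Let $\cX$ be as in Lemma~\ref{lem:cub}, and let $\cW$ be the space of functions $\cX\to\C^2$ with the Hilbert norm $\|\cdot\|_\cX$. Decompose it orthogonally as $\cW_0\oplus\cW_1\oplus\cdots$, where $\cW_0\oplus\dots\oplus\cW_k$ consists of the restrictions of functions with entries in $\Pi_k$. Let $\Delta_z$ act as $z^k$ on $\cW_k$. Define a second Hilbert norm and an indefinite inner product by
\begin{align}
\|f\|_\rho=\|\Delta_\rho f\|_\cX,\qquad[f,g]=\sum_{x\in\cX}w_xf(x)^\dagger Jg(x),\qquad J=\begin{pmatrix}1&0\\0&-1\end{pmatrix}.
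\end{align}
If $\K=\R$, regard $\cW$ as a real space and take real parts of the inner products. A basis that is orthonormal for $\|\cdot\|_\rho$ identifies $\cW$ with $\K^d$, where $d\le220m^3$. Let $H_0$ be the matrix of $[\cdot,\cdot]$ in this basis, and let $G$ be the matrix of the map $f(x)\mapsto xf(x)$.

The matrices $G$, $G^{-1}$, $G^{[H_0]}$ and $(G^{[H_0]})^{-1}$ represent multiplication by $x$, $x^\dagger$, $Jx^\dagger J$ and $JxJ$. Let $T$ be one of these operators. It is unitary for $\|\cdot\|_\cX$, and both $T$ and $T^{-1}$ raise degrees by at most one. Hence $T\cW_k\subseteq\cW_{k-1}\oplus\cW_k\oplus\cW_{k+1}$. It follows that $z^{-1}\Delta_zT\Delta_z^{-1}$ is a polynomial in $1/z$, and its norm for $\|\cdot\|_\cX$ is one when $|z|=1$. By the maximum principle, its norm at $z=\rho$ is at most one. So the four matrices have spectral norm at most $\rho$.

Since $d\lceil4\sqrt n\,\rceil\le1100m^3\sqrt n\le q$, Theorem~\ref{thm:transfer} applies. Its matrix $F_0$ satisfies $\|F_0\|,\|F_0^{-1}\|\le\rho<\sqrt\kappa$. By our assumption, $\nu_2\le\mu^2$ near $F_0$, and we obtain $G=ab$ as in that theorem.

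Multiplication by any complex scalar function on $\cX$ commutes with $G$ and $G^{[H_0]}$, and hence with $a$ and $b$. So, for either field, $a$ and $b$ are multiplications by functions $a(x),b(x)\in\C^{2\times2}$, and
\begin{align}
\label{eq:exact}
a(x)\text{ and }b(x)\text{ are $J$-normal},\qquad a(x)b(x)=x\qquad(x\in\cX).
\end{align}
The operator $\Delta_\rho$ acts in the same way on the two components of a function. On the functions supported at one point $x$, the norm $\|f\|_\rho$ is therefore a multiple of $|f(x)|$. This gives $\|a(x)\|,\|b(x)\|\le\mu$. In particular $\mu\ge1$, $r\ge1$, and $|a|,|b|\le r$ on $\cX$.

We next approximate $a$ and $b$ by polynomials. Each column of the function $a$ is the image of a constant function of norm one. Its $\rho$-norm is thus at most $\mu$. Projecting the columns onto $\cW_0\oplus\dots\oplus\cW_m$ gives a matrix function $\hat a$ with entries in $\Pi_m$ such that
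\begin{align}
\|\hat a\|_\cX\le\sqrt2\,\mu,\qquad\|a-\hat a\|_\cX\le\sqrt2\,\mu\rho^{-m}.
\end{align}
Define $\hat b$ likewise. By Lemma~\ref{lem:cub}, $|\hat a|,|\hat b|\le r$ on $S^3$. By~\eqref{eq:exact}, on $\cX$ we have
\begin{align}
|\hat a\hat b-x|\le r|a-\hat a|+r|b-\hat b|,\qquad|\hat a^{[J]}\hat a-\hat a\hat a^{[J]}|\le4r|a-\hat a|.
\end{align}
The matrix functions on the left have entries in $\Pi_{2m}$. A second use of Lemma~\ref{lem:cub} shows that, on the whole sphere,
\begin{align}
\label{eq:approx}
|\hat a\hat b-x|\le2r^2\rho^{-m},\qquad|\hat a^{[J]}\hat a-\hat a\hat a^{[J]}|\le4r^2\rho^{-m}.
\end{align}
The second estimate also holds for $\hat b$.

By~\eqref{eq:rho}, the first bound in~\eqref{eq:approx} is less than $1/2$. Hence $\hat a\hat b$ is invertible with $\|(\hat a\hat b)^{-1}\|\le2$, and a straight-line homotopy joins it to the inclusion $x\mapsto x$ in $GL_2(\C)$. Moreover $\|\hat a^{-1}\|,\|\hat b^{-1}\|\le2r$. Since $(2r)^2\cdot4r^2\rho^{-m}<1$, Lemma~\ref{lem:top} shows that $\hat a$ and $\hat b$ are null-homotopic. Then the inclusion $SU(2)\subset GL_2(\C)$ is null-homotopic, which is false.
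\end{proof}

\begin{cor}
Let $H\in\K^{n\times n}$ be normalized, with $p=q$.
\\\indent(a) For every $\kappa>1$ there is $c_\kappa>0$ such that, for all sufficiently large even $n$, some $F$ with $\cond(F)<\kappa$ satisfies
\begin{align}
\nu_3(F)=\|F\|\quad\text{and}\quad\nu_2(F)\ge\exp(c_\kappa n^{1/6})\,\|F\|.
\end{align}
\indent(b) Suppose that $\gamma\ge0$ and that $\nu_2(F)\le C\cond(F)^\gamma\|F\|$ for all nonsingular $F\in\K^{n\times n}$, where $C$ may depend on $n$. Then
\begin{align}
\gamma\ge\frac14\left\lfloor\frac{n^{1/6}}{14}\right\rfloor-\frac12.
\end{align}
\end{cor}

\begin{proof}
Let $m=\lfloor n^{1/6}/14\rfloor$. We may assume $m\ge1$, and we have $1100m^3\sqrt n\le n/2=q$. For each $\kappa>1$, Theorem~\ref{thm:main} gives $F$ with $\cond(F)<\kappa$ and
\begin{align}
\frac{\nu_2(F)}{\|F\|}>\frac{\kappa^{(m-2)/4}}{120\,m^3}.
\end{align}
Part (a) follows by fixing $\kappa$, letting $n$ grow, and using Theorem~\ref{thm:three}. Part (b) follows by fixing $n$ and letting $\kappa$ grow.
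\end{proof}

\begin{thebibliography}{99}

\bibitem{BCR} J.~Bochnak, M.~Coste, M.-F.~Roy, Real Algebraic Geometry, Springer, 1998.

\bibitem{BMRRR} Y.~Bolshakov, C.V.M.~van der Mee, A.C.M.~Ran, B.~Reichstein, L.~Rodman, Polar decompositions in finite dimensional indefinite scalar product spaces: general theory, Linear Algebra Appl. 261 (1997) 91--141.

\bibitem{DU} F.~Dopico, F.~Uhlig, Computing matrix symmetrizers, part 2: new methods using eigendata and linear means; a comparison, Linear Algebra Appl. 504 (2016) 590--622.

\bibitem{vdD} L.~van den Dries, Tame Topology and O-minimal Structures, Cambridge University Press, 1998.

\bibitem{EL} R.~Exel, T.~Loring, Almost commuting unitary matrices, Proc. Amer. Math. Soc. 106 (1989) 913--915.

\bibitem{GLR} I.~Gohberg, P.~Lancaster, L.~Rodman, Indefinite Linear Algebra and Applications, Birkh\"auser, 2005.

\bibitem{HMMT} N.J.~Higham, D.S.~Mackey, N.~Mackey, F.~Tisseur, Functions preserving matrix groups and iterations for the matrix square root, SIAM J. Matrix Anal. Appl. 26 (2005) 849--877.

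\bibitem{MT} M.~Mimura, H.~Toda, Topology of Lie Groups, I and II, American Mathematical Society, 1991.

\bibitem{PW} C.C.~Paige, M.~Wei, History and generality of the CS decomposition, Linear Algebra Appl. 208/209 (1994) 303--326.

\bibitem{SG} X.~Sui, P.~Gondolo, Factorizations into normal matrices in indefinite inner product spaces, arXiv:1610.09742 (2016).

\end{thebibliography}

\end{document}
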